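# Which of You Is Better? A Bayesian Unsure of Her Own Accuracy May Never Know

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Véricourt and Gurkan (2022) show that a decision maker (DM) who sees outcomes only when she acts may fail to learn whether a machine is better than she is. Their DM ignores unverified cases, and they prove that the failure disappears if she uses them. We show that this remedy depends on her knowing her own accuracy. We keep their binary, conditionally independent, informative and substitutable signals, and let a fully Bayesian DM be uncertain about both accuracies. For every base rate, action threshold and discount factor below one, and every prior with a positive continuous density, an optimally behaving DM has a positive probability of never learning who is better. She ends up acting only when both signals are positive, which reveals the two precisions but not which one is hers. For an exploration-free DM, we determine up to a null set the human-machine pairs for which this can happen. This set is explicit and is the same for all such priors. If that DM knows her sensitivity within a relative margin $\Delta$, her long-run expected loss per task is at most $p\Delta/2$, where $p$ is the base rate. This bound is tight to first order in $\Delta$.

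*Key words:* machine accuracy, verification bias, incomplete learning, identification, human-in-the-loop

## 1. Introduction

A physician who works with a diagnostic algorithm finds out who was right only when she orders a biopsy. De Véricourt and Gurkan (2022), henceforth VG, study whether such a decision maker (DM) learns if the machine is better than she is. They find that she may hesitate forever, or become convinced of the wrong answer.

These failures have a behavioral source, since the DM in VG does not update her belief on unverified cases. If she applies Bayes' rule to everything she sees, she learns the truth almost surely (VG, Proposition 1). The reason is that she knows her own accuracy, so the machine's pattern of agreement with her reveals its accuracy. VG mention imperfect knowledge of one's own accuracy as a possible extension. The extension is natural, because the censoring that hides the machine's misses also hides the expert's.

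This paper determines what happens to their positive result in that case. Our DM holds a correct prior on both accuracies and uses all her data. As in VG, she knows that either she or the machine should prevail in every disagreement.

The difficulty comes from a rule that we call *double confirmation*, which is to act only if both signals are positive. The DM is certain that this rule is not the right one, yet it can be her best choice while she is unsure whom to follow. The data it generates identify the two precisions (positive predictive values) as an unordered pair. She thus learns how precise the two parties are without learning who is who.

We establish three results.

1. For an exploration-free DM whose prior has a positive continuous density, we characterize up to a null set the human-machine pairs at which learning fails with positive probability (Theorem 1). The set is open, does not depend on the prior, and is nonempty for every base rate and action threshold.
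2. Optimal exploration does not remove the failure. For every discount factor below one, it occurs with positive probability on an open set of pairs under all such priors. Under some of these priors, its probability is arbitrarily close to one (Theorem 2).
3. If an exploration-free DM knows her sensitivity within a relative margin $\Delta$, her worst-case long-run expected loss per task is $p\Delta/2-O(\Delta^2)$, where $p$ is the base rate (Theorem 3). The setting of VG has $\Delta=0$.

Hence the warning in VG's title holds with neither selective updating nor myopia, and their remedy does not extend to a DM who knows herself only approximately.

Section 2 reviews the literature and Section 3 describes the model. Section 4 treats two benchmarks, and Sections 5 and 6 state the main results. Section 7 draws implications. All proofs are in the appendices.

## 2. Literature Review

Rational agents are known to settle on actions that leave important questions unanswered (Rothschild 1974, McLennan 1984, Easley and Kiefer 1988). For a prior on two suitably matched human-machine pairs, our failure is an instance of this mechanism, much like the confounding beliefs of Harrison et al. (2012). Such a prior is special, however. Our contribution is to show that matched pairs fill an open set, and that under any positive continuous density the DM's own decisions can lead her posterior to them.

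Recent work gives general failure results. Banihashem et al. (2023) treat myopic agents in unstructured bandits, including Bayesian agents with full-support priors. Kaji et al. (2026) obtain generic incorrect learning under optimal discounted policies in a model with Gaussian priors. Closest to our Theorem 1, Slivkins et al. (2025) characterize the failure of greedy algorithms that act on a best-fitting model in finite structured bandits. Failure there requires a *decoy*, an alternative model whose optimal rule is wrong but produces the same feedback as the truth. Our model has no decoys, because any rule that is optimal for some parameter reveals the machine's type. Our DM fails by choosing a rule that is optimal for none.

In biostatistics, Hui and Walter (1980) estimate the accuracy of two conditionally independent tests without a gold standard, using two populations. Walter (1999) does so when subjects with at least one positive result are verified. Gustafson (2005) studies limiting posteriors in nonidentified models, and our Lemma 2 is a calculation of this kind. Babichenko (2026) gives an example in which an observer cannot tell which of two welfare-maximizing agents is better informed. In our model, the learner's own beliefs decide which cases are verified, and hence whether the parameters are identified.

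## 3. Model Description

### 3.1. Single Decision Task

We follow VG's notation and write $\bar x=1-x$. A task has type $\Theta\in\{\mathsf A,\mathsf{NA}\}$, and $p=\mathbb P(\Theta=\mathsf A)\in(0,1)$ is known. Acting pays $1_{\{\Theta=\mathsf A\}}-r$, where $r\in(0,1)$, and not acting pays zero.

The DM and the machine produce signals $S^H,S^M\in\{+,-\}$ that are independent given $\Theta$. Their sensitivities and specificities form the *pair*
$$\omega=(\alpha^H,\beta^H,\alpha^M,\beta^M)\in(0,1)^4 .$$
For a cell $c\in\{++,+-,-+,--\}$, with the DM's signal first, let $q_c(\omega)=\mathbb P_\omega(\Theta=\mathsf A\mid c)$. We impose VG's two conditions in strict form.

**Informativeness:** $\mathbb P_\omega(\mathsf A\mid S^\sigma=+)>r>\mathbb P_\omega(\mathsf A\mid S^\sigma=-)$ for $\sigma\in\{H,M\}$.

**Substitution:** Either $q_{+-}<r<q_{-+}$ (the machine is better) or $q_{-+}<r<q_{+-}$ (it is worse).

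Let $\mathsf B$ and $\mathsf W$ be the open sets of informative pairs with a better and a worse machine, and let $\Omega=\mathsf B\cup\mathsf W$. On $\Omega$ we have $q_{++}>r$ and $q_{--}<\min(q_{+-},q_{-+})$.

### 3.2. Repeated Tasks and Learning

The pair $\omega$ is drawn once from a prior $\pi$ on $\Omega$, and tasks are i.i.d. given $\omega$. We write $\mathbb P_\omega$ for probabilities given $\omega$ and $\mathbb P$ for the joint law. A prior is *regular* if it has a density that is continuous and positive on $\Omega$. Any product of Beta distributions conditioned on $\Omega$ is regular.

The DM sees both signals on every task, and sees $\Theta$ only if she acts. She maximizes her expected discounted payoff with discount factor $\delta\in[0,1)$, breaking ties by any deterministic rule. The case $\delta=0$ is VG's exploration-free DM.

She always acts on $++$, since doing so is profitable and information cannot hurt. Each task therefore yields a *record*
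$$X_t\in\{(++,\mathsf A),\ (++,\mathsf{NA}),\ +-,\ -+,\ --\},$$
whose distribution we denote by $\phi(\omega)$. We call an action in any other cell a *probe*, whatever its motive. The posterior is proportional to
$$\pi(d\omega)\prod_{s\le t}\phi_{X_s}(\omega)\prod_{\text{probes }(c,\theta)}\mathbb P_\omega(\Theta=\theta\mid c). \tag{1}$$

Let $b_t$ be the posterior probability of $\mathsf B$ after $t$ tasks. The DM *learns* if $b_t\to1_{\{\omega\in\mathsf B\}}$. She is *trapped* if she probes finitely often and $b_t$ converges to a point of $(0,1)$. A trapped DM uses double confirmation forever and so incurs linear regret.

## 4. Benchmarks

### 4.1. Double-Confirmation Benchmark

We first ask what the records alone reveal. Describe signal $\sigma$ by its flag rate $f_\sigma=\mathbb P_\omega(S^\sigma=+)$ and its precision $v_\sigma=\mathbb P_\omega(\mathsf A\mid S^\sigma=+)$, so that
$$\alpha^\sigma=f_\sigma v_\sigma/p,\qquad \bar\beta^\sigma=f_\sigma\bar v_\sigma/\bar p .$$
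The *twin* $\tau\omega$ of $\omega$ is obtained by exchanging $v_H$ and $v_M$ while leaving both flag rates in place. It need not belong to $\Omega$. If $f_H=f_M$, the twin simply exchanges the DM and the machine.

**Lemma 1.** *Let $\omega,\omega'\in[0,1]^4$, where $\omega$ has positive flag rates. Then $\phi(\omega')=\phi(\omega)$ if and only if $\omega'\in\{\omega,\tau\omega\}$.*

This ambiguity matters on the open set
$$\mathcal R=\{\omega\in\mathsf B:\tau\omega\in\mathsf W\}$$
and on its image $\tau\mathcal R$. To describe its effect on decisions, let
$$\Xi=\bar r\,v_Hv_M/p-r\,\bar v_H\bar v_M/\bar p .$$
Acting on $++$ earns $f_Hf_M\Xi$ per task, and acting whenever $S^\sigma=+$ earns $f_\sigma(v_\sigma-r)$. The gains per task from acting on $+-$ and on $-+$ are therefore
$$G_H=f_H(v_H-r-f_M\Xi),\qquad G_M=f_M(v_M-r-f_H\Xi). \tag{2}$$

For $\omega\in\mathcal R$ we have $G_H(\omega)<0<G_H(\tau\omega)$, so $v_M>v_H$. Suppose the DM assigns probability $b$ to $\omega$ and $\bar b$ to $\tau\omega$. By (2), acting on $+-$ is strictly profitable exactly when $b<b^-$, and acting on $-+$ exactly when $b>b^+$, where
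$$b^-=\frac{v_M-r-f_M\Xi}{v_M-v_H},\qquad b^+=\frac{r+f_H\Xi-v_H}{v_M-v_H}.$$
Both thresholds lie in $(0,1)$, and $b^-<b^+$ if and only if
$$v_H+v_M-2r<(f_H+f_M)\,\Xi. \tag{3}$$
We call a pair *confusable* if it lies in $\mathcal R\cup\tau\mathcal R$ and satisfies (3). Let $\mathcal C$ be the set of confusable pairs.

For example, let $p=0.2$, $r=1/3$ and $\omega=(0.70,0.85,0.90,0.90)$. The machine has both higher sensitivity and higher specificity. Each party flags 26% of tasks, $q_{+-}=7/61$ and $q_{-+}=27/61$. Here $b^-=1/3$ and $b^+=2/3$. An exploration-free DM whose belief lies between these values acts on no disagreement, and her belief never moves.

### 4.2. Self-Knowledge Benchmark

Twins are the only obstacle to learning.

**Proposition 1.** *Fix any prior on $\Omega$ and any policy that acts on $++$. Then, $\mathbb P$-almost surely, the posterior given the infinite history is supported on $\{\omega,\tau\omega\}$, and the DM learns in each of the following cases:*

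- *$\omega\notin\mathcal R\cup\tau\mathcal R$;*
- *she acts on infinitely many disagreements;*
- *the prior fixes $\alpha^H$.*

The last case extends Proposition 1 of VG from two machine types to arbitrary sets of types.

## 5. Main Set-up: Uncertainty about Both Accuracies

Under a regular prior, every pair of twins has probability zero. A DM who starts out favoring one party also acts on disagreements, and this tends to separate the twins. It is therefore not evident that she can ever be trapped.

### 5.1. Learning When Decisions Are Exploration-Free

**Theorem 1.** *Let $\delta=0$ and let the prior be regular. For Lebesgue-almost every $\omega\in\Omega$:*

- *if $\omega\in\mathcal C$, the DM is trapped with positive $\mathbb P_\omega$-probability;*
- *if $\omega\notin\mathcal C$, the DM learns $\mathbb P_\omega$-almost surely.*

*The set $\mathcal C$ is open and nonempty for all $p,r\in(0,1)$.*

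The prior affects how likely the trap is, but not where it can occur. In particular, no finite sample of fully verified cases collected before deployment rules it out, since such a sample leaves the prior regular. There is also no safe range of base rates, in contrast to Corollary 2 of VG.

The proof constructs long histories in which the DM chooses to probe only logarithmically often. We first obtain them near one special pair, and then move the record frequencies in small steps to any target in $\mathcal R$. The posterior then concentrates on the target and its twin. A suitable sequence of probe outcomes finally places the belief inside $(b^-,b^+)$, however narrow that interval is.

### 5.2. Learning When the DM Explores Optimally

VG identify the absence of exploration as crucial for their failures. Ours survives any degree of patience.

**Theorem 2.** *Fix $p,r\in(0,1)$ and $\delta\in[0,1)$.*

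1. *There is a nonempty open set $\mathcal O\subset\mathcal R$, depending only on $p,r,\delta$, such that under every regular prior and for every $\omega\in\mathcal O\cup\tau\mathcal O$, the DM is trapped with positive $\mathbb P_\omega$-probability.*
2. *For every $\vartheta>0$, there is a regular prior under which she is trapped with $\mathbb P$-probability at least $1-\vartheta$.*

In $\mathcal O$, acting on the better party's lone alarm is barely profitable, while the worse party's lone alarm is almost always false. Finding out who is who then costs more than it is worth.

## 6. Partial Self-Knowledge

We now measure what imperfect self-knowledge can cost. Say that the DM *knows her sensitivity within $\Delta$* if her prior satisfies $\alpha^H\in[(1-\Delta)a,\,a]$ almost surely for some $a\in(0,1]$. Let $\ell_t$ be the expected payoff on task $t$ of a DM who knows $\omega$, minus that of our DM.

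**Theorem 3.** *Let $\delta=0$ and fix $p,r\in(0,1)$.*

1. *Under any prior on $\Omega$ for which the DM knows her sensitivity within $\Delta$, we have $\lim_t\ell_t\le p\Delta/2$.*
2. *For every sufficiently small $\Delta>0$, there is such a prior, with a density, under which the DM never probes and, for all $t$,*
$$b_t=1/2\qquad\text{and}\qquad \ell_t\ge p\Delta/2-O(\Delta^2).$$

The worst-case loss thus vanishes linearly with $\Delta$. The worst-case probability of never learning, however, jumps from zero to one as soon as $\Delta>0$.

## 7. Implications

**Complementarity.** In VG, a DM who fails to learn sometimes treats the machine as a complement. Here, joint decision making is what stops learning. Suppose the DM must choose whom to follow before she sees each task's signals. She then acts on infinitely many disagreements and, by Proposition 1, learns almost surely.

**Teams.** VG suggest relying on several identical DMs. Under the prior of Theorem 3, any number of DMs with the same accuracy remain at belief $1/2$, even if they pool their data. Two DMs with different precisions $v_1\ne v_2$ do better, even when they work on separate tasks. Their records reveal $\{v_1,v_M\}$ and $\{v_2,v_M\}$, whose common element is the machine's precision. Lakkaraju et al. (2017) exploit differences among decision makers in a related way.

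## 8. Conclusion

Using unverified cases guarantees learning for a DM who knows her own sensitivity. Without that knowledge, correct updating and optimal discounted exploration together can leave her permanently unsure who is better.

The analysis relies on VG's binary, conditionally independent signals. The exact characterization and the tight loss bound are for $\delta=0$, and we do not quantify the probability of the trap under a given regular prior. Determining that probability, and the exact failure set for $\delta>0$, remain open.

## Appendix A: Benchmarks

We use the standard tape representation of $\mathbb P_\omega$. Records are i.i.d. with law $\phi(\omega)$. Each cell $c\ne++$ has an independent tape of i.i.d. outcomes, each equal to $\mathsf A$ with probability $q_c(\omega)$. The $k$-th probe of $c$ reads the $k$-th entry of its tape. Let $\mathcal F_t$ be the DM's information after $t$ tasks.

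*Proof of Lemma 1.* Conditional independence gives
$$\phi_{++,\mathsf A}=f_Hf_Mv_Hv_M/p,\qquad \phi_{++,\mathsf{NA}}=f_Hf_M\bar v_H\bar v_M/\bar p .$$
These two entries and the flag rates determine $\phi$, and $\phi$ determines the flag rates. Knowing $\phi$ is therefore equivalent to knowing $f_H$, $f_M$, $v_Hv_M$ and $v_H+v_M$. Q.E.D.

On $\mathcal R$, the precisions $v_H<v_M$ are the distinct roots of a quadratic whose coefficients are smooth in $\phi$. Hence $\phi$ is a diffeomorphism from $\mathcal R$ onto an open subset of the simplex.

*Proof of Proposition 1.* By the strong law, $\phi(\omega)$ is $\mathcal F_\infty$-measurable. Lemma 1 then gives the claim on the support. Moreover, $b_t\to\mathbb P(\mathsf B\mid\mathcal F_\infty)$ by martingale convergence.

In the first case, all points of $\{\omega,\tau\omega\}\cap\Omega$ have the same type. In the second, the strong law for the tapes reveals $q_{+-}$ or $q_{-+}$, and either one determines the type. In the third, distinct twins have different values of $\alpha^H$, so $\omega$ is identified. Q.E.D.

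## Appendix B: Main Set-up

A *history* of length $t$ consists of $t$ records and the probes made so far. The decision on the last record may still be pending. We write $\hat\phi$ for the empirical distribution of the records, $N$ for the number of probes, $b$ for the posterior probability of $\mathsf B$, and $L=\log(b/\bar b)$. The norm $|\cdot|$ is the $\ell_1$ norm, so Pinsker's inequality reads $\mathrm{KL}(x\|y)\ge|x-y|^2/2$.

For a regular prior with density $\pi$ and for $\omega\in\mathcal R$, define
$$\lambda_{c,\theta}(\omega)=\log\frac{\mathbb P_\omega(\theta\mid c)}{\mathbb P_{\tau\omega}(\theta\mid c)},\qquad
L^\circ(\omega)=\log\frac{\pi(\omega)}{\pi(\tau\omega)\,|\det D\tau(\omega)|}+\sum_{\text{probes }(c,\theta)}\lambda_{c,\theta}(\omega).$$
For fixed $\omega$, only probes change $L^\circ(\omega)$. Substitution gives
$$\lambda_{+-,\mathsf{NA}}>0>\lambda_{+-,\mathsf A},\qquad \lambda_{-+,\mathsf A}>0>\lambda_{-+,\mathsf{NA}}. \tag{4}$$

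We prove two lemmas, then Theorem 2, and then Theorem 1.

**Lemma 2.** *Fix a regular prior, a compact set $K\subset\mathcal R$ and a constant $C$. Consider $\omega\in K$ and histories of length $t$ with $|\hat\phi-\phi(\omega)|\le t^{-1/3}$ and $N\le C\log t$. Uniformly over these, as $t\to\infty$, we have $L=L^\circ(\omega)+o(1)$, and the posterior mean of each $q_c$ is $b\,q_c(\omega)+\bar b\,q_c(\tau\omega)+o(1)$.*

*Proof.* By (1), the posterior density at $\omega'$ is proportional to
$$\pi(\omega')\,e^{-t\,\mathrm{KL}(\hat\phi\|\phi(\omega'))}\,\Pi(\omega'),$$
where $\Pi\le1$ is the product over probes. Let $U=\{\omega'\in\mathcal R:|\phi(\omega')-\phi(\omega)|\le t^{-1/4}\}$. For large $t$, the ball of radius $t^{-1/4}$ around $\phi(\omega)$ lies in $\phi(\mathcal R)$, and $U$ and $\tau U$ lie within $O(t^{-1/4})$ of $\omega$ and $\tau\omega$.

By Lemma 1, every $\omega'\in\Omega\setminus(U\cup\tau U)$ has $|\phi(\omega')-\phi(\omega)|>t^{-1/4}$. Pinsker's inequality bounds the total weight of these points by $e^{-\sqrt t/8}$.

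On the ball of radius $t^{-1/3}$ around $\omega$, and on its image under $\tau$, the divergence is $O(t^{-2/3})$ and $\Pi\ge e^{-O(N)}$. Thus $U$ and $\tau U$ each have weight at least $e^{-O(t^{1/3})}$, and the remainder of $\Omega$ is negligible relative to each. Since $U\subset\mathsf B$ and $\tau U\subset\mathsf W$, the claim on posterior means follows.

On each of $U$ and $\tau U$, the function $\log\Pi$ varies by $O(Nt^{-1/4})=o(1)$. The functions $\log\pi$ and $\log|\det D\tau|$ also vary by $o(1)$. Now change variables by $\tau$ in the integral over $\tau U$. Because $\phi\circ\tau=\phi$, both weights contain the same factor $\int_Ue^{-t\,\mathrm{KL}}$, and their ratio is $e^{L^\circ(\omega)+o(1)}$. Q.E.D.

**Lemma 3.** *The set $\mathcal R$ is connected. Its closure contains a point $\omega_*$ with $f_H=f_M$, all entries of $\phi(\omega_*)$ positive, $q_{+-}=q_{--}=0$ and $q_{-+}=r$.*

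*Proof.* **Step 1: the point $\omega_*$.** For small $g>0$, set
$$\alpha^M=1,\qquad\bar\beta^H=g,\qquad\bar\beta^M=\frac{g\bar r}{1-rg},\qquad\bar\alpha^H=\frac{\bar p\,(g-\bar\beta^M)}{p}.$$
Direct substitution gives the stated properties. Both signals are nearly perfect, hence informative.

Holding the flag rates fixed, lower $\alpha^H$ slightly, which makes $q_{-+}>r$. Then lower $\alpha^M$ by a much smaller amount. The result is a point of $\mathsf B$ with equal flag rates, and every such point belongs to $\mathcal R$.

**Step 2: connectedness.** A flag rate $f$ and a precision $v$ describe an informative signal with $\alpha,\beta\in(0,1)$ exactly when
$$r<v<1,\qquad0<fv<p,\qquad f(v-r)>p-r. \tag{5}$$
By (2), $\omega\in\mathcal R$ exactly when both $f_H$ and $f_M$ belong to the interval
$$\{f:\ (f,v_H)\text{ and }(f,v_M)\text{ satisfy (5), and }v_H-r<f\Xi<v_M-r\}.$$
Every point of $\mathcal R$ can thus be joined within $\mathcal R$ to $\mathcal R_0=\{\omega\in\mathsf B:f_H=f_M\}$. The set $\mathcal R_0$ is open in the coordinates $(f,v_H,v_M)$. It suffices to show that its slices at fixed $f$ are connected, and that they are nonempty for an interval of values of $f$.

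At fixed $f$, condition (5) confines $v$ to an interval. Within it, raising $v_M$ or lowering $v_H$ raises $q_{-+}$ and lowers $q_{+-}$. Any two points of a slice are therefore joined to the point with the smaller of their $v_H$ and the larger of their $v_M$.

Exchanging $\mathsf A$ with $\mathsf{NA}$ and $+$ with $-$ preserves the definition of $\mathcal R_0$ and replaces $(p,r,f)$ by $(\bar p,\bar r,\bar f)$. We may thus assume $p\le r$. Then (5) reads $r<v<\min(1,p/f)$, with $0<f<p/r$. For any such $v_M$, we have $q_{+-}<r$ once $v_H$ is close to $r$. Hence the slice is nonempty exactly when $q_{-+}>r$ at the corner $v_H=r$, $v_M=\min(1,p/f)$.

At this corner, $q_{-+}=1$ if $f\le p$. If $f>p$, then
$$\frac{q_{-+}}{1-q_{-+}}=\frac{p-fr}{\bar p-f\bar r}\cdot\frac{\bar p}{f-p},$$
which decreases in $f$ because $p\le r$. The values of $f$ with a nonempty slice therefore form an interval. Q.E.D.

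*Proof of Theorem 2.* **Step 1: when the DM probes.** Let $D=\delta/(1-\delta)$, and let $\mu$ be the posterior when she decides on a cell $c\ne++$. Probing earns $\mathbb E_\mu q_c-r$ now and at most the full-information value afterwards. She could instead decline and use double confirmation forever. Relative to full information, that rule loses $\max(G_H,G_M)\le\max(q_{+-},q_{-+})-r$ per task. A probe therefore requires
$$\mathbb E_\mu q_c\ge r-D\,\mathbb E_\mu[\max(q_{+-},q_{-+})-r].$$

Define
$$\Omega_\varepsilon=\{\omega\in\Omega:\min(q_{+-},q_{-+})<\varepsilon,\ \max(q_{+-},q_{-+})<r+\varepsilon\},$$
and put $\gamma=2(D+1)\varepsilon/r$ and $\rho=\bar r+2D\varepsilon$. Fix $\varepsilon\in(0,\bar r)$ so small that
$$\gamma<1/2,\qquad\rho<e^{-\varepsilon}\sqrt{\bar r},\qquad\log(\bar\gamma/\gamma)>1-\log(\bar r-\varepsilon). \tag{6}$$

Suppose $\mu(\Omega_\varepsilon)\ge1-\varepsilon$. A probe then requires $\mathbb E_\mu q_c\ge r-2D\varepsilon$, whereas
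$$\mathbb E_\mu q_{--}\le2\varepsilon,\qquad\mathbb E_\mu q_{+-}\le\bar br+2\varepsilon,\qquad\mathbb E_\mu q_{-+}\le br+2\varepsilon .$$
We obtain the following property.

> **(P)** If $\mu(\Omega_\varepsilon)\ge1-\varepsilon$, the DM does not probe $--$. She probes $+-$ only if $b\le\gamma$, and $-+$ only if $b\ge\bar\gamma$. When she probes, she assigns probability at most $\rho$ to $\mathsf{NA}$.

**Step 2: the set $\mathcal O$.** By Lemma 1, the only points of $[0,1]^4$ with record law $\phi(\omega_*)$ are $\omega_*$ and $\tau\omega_*$. By compactness, there is $\eta>0$ such that every $\omega'\in\Omega$ with $|\phi(\omega')-\phi(\omega_*)|<2\eta$ lies in $\Omega_\varepsilon$. Let $\zeta=\min(\varepsilon,\eta^2/4)$.

Let $\mathcal O$ consist of the $\omega\in\mathcal R$ with $|\phi(\omega)-\phi(\omega_*)|<\eta$ and
$$\bar q_c(\omega)>e^{-\zeta}\bar q_c(\omega_*),\qquad\bar q_c(\tau\omega)>e^{-\zeta}\bar q_c(\tau\omega_*)\qquad\text{for all }c\ne++.$$
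This set is open, and it is nonempty by Lemma 3. Also $\mathcal O\cup\tau\mathcal O\subset\Omega_\varepsilon$.

Fix $\omega\in\mathcal O$ and a regular prior. In Steps 3 and 4 we run the DM's policy in an auxiliary process, in which records are i.i.d. with law $\phi(\omega)$ and every probe returns $\mathsf{NA}$. By Hoeffding's inequality and the Borel-Cantelli lemma, almost surely $|\hat\phi-\phi(\omega)|\le t^{-1/3}$ for all large $t$.

**Step 3: $N=O(\log t)$ almost surely.** Let $i$ and $j$ count the probes of $+-$ and $-+$, and let $m=\min(i,j)\le N/2$. Put
$$w_t(\omega')=\prod_{s\le t}\frac{\phi_{X_s}(\omega')}{\phi_{X_s}(\omega)}\prod_{\text{probes}}\bar q_c(\omega'),\qquad Z_t=\int w_t\,d\pi .$$
The definition of $\mathcal O$ gives $w_t(\omega)\ge e^{-\zeta N}\bar r^{\,j}$ and $w_t(\tau\omega)\ge e^{-\zeta N}\bar r^{\,i}$. On balls of radius $1/t$ around these two points, $\log w_t$ varies by $O(1)$, because it is a sum of at most $2t$ uniformly Lipschitz terms. As in the usual redundancy bound for Bayesian mixtures (Clarke and Barron 1990), we integrate over these balls. For some $\nu>0$ and all large $t$,
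$$Z_t\ge\nu\,t^{-4}e^{-\zeta N}\bar r^{\,m}. \tag{7}$$

For every $\omega'\in\Omega$, Substitution bounds the product over probes by $\bar r^{\,m}$. If $\omega'\notin\Omega_\varepsilon$, then $|\phi(\omega')-\phi(\omega)|\ge\eta$. The product over records is then
$$e^{t[\mathrm{KL}(\hat\phi\|\phi(\omega))-\mathrm{KL}(\hat\phi\|\phi(\omega'))]}\le e^{-t(\eta^2/2-o(1))},$$
uniformly in $\omega'$. Since $\zeta N\le\eta^2t/4$, (7) shows that the posterior mass outside $\Omega_\varepsilon$ tends to zero. Thus (P) applies at all large times.

By the chain rule, $Z_t$ equals $M_t$ times the product, over probes, of the DM's predictive probabilities of $\mathsf{NA}$. Here $M_t$ is the product over $s\le t$ of her predictive probability of $X_s$ divided by $\phi_{X_s}(\omega)$. In the auxiliary process, $M_t$ is a nonnegative martingale and is therefore almost surely bounded. By (P), $Z_t\le C\rho^N$ for a finite random $C$. Combining this with (7) gives
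$$\big(e^{-\varepsilon}\sqrt{\bar r}/\rho\big)^N\le Ct^4/\nu .$$
By (6), $N=O(\log t)$.

**Step 4: $N$ is almost surely bounded.** Lemma 2 now gives $L=L^\circ(\omega)+o(1)$ along almost every path. By (P) and (6), a late probe of $+-$ requires $L^\circ(\omega)<\log(\bar r-\varepsilon)$. It raises $L^\circ(\omega)$ by $\lambda_{+-,\mathsf{NA}}(\omega)$, which lies in $(0,-\log(\bar r-\varepsilon))$. Hence it reduces $|L^\circ(\omega)|$ by a fixed positive amount. The same holds symmetrically for $-+$, and there are no late probes of $--$. Only finitely many probes can therefore occur, and $L$ has a finite limit.

**Step 5: part 1.** Choose $n$ such that, with positive probability, the auxiliary process has at most $n$ probes. This event depends only on the records. Under either $\mathbb P_\omega$ or $\mathbb P_{\tau\omega}$, the first $n$ entries of all three tapes equal $\mathsf{NA}$ with positive probability, independently of the records. When both events occur, the actual and auxiliary processes coincide, and the DM is trapped.

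**Step 6: part 2.** We may assume $\vartheta\le\varepsilon$ and $(1-\vartheta)/2>\gamma$. Let $\pi_1$ be a $\tau$-invariant distribution with a continuous density and compact support in $\mathcal O\cup\tau\mathcal O$. Let $\pi_2$ be uniform on $\Omega$. The prior $(1-\vartheta^2)\pi_1+\vartheta^2\pi_2$ is regular.

The posterior weight of the second component is a nonnegative martingale starting at $\vartheta^2$. By the maximal inequality, it stays below $\vartheta$ forever with probability at least $1-\vartheta$. Until the first probe, the posterior within the first component remains $\tau$-invariant. On the event just described, we then have $\mu(\Omega_\varepsilon)\ge1-\varepsilon$ and $|b-1/2|\le\vartheta/2$. By (P), the first probe never occurs. The martingale $b_t$ converges, and its limit is interior. Q.E.D.

*Proof of Theorem 1.* The set $\mathcal C$ is open by definition. Condition (3) says that $G_H/f_H+G_M/f_M<0$. This holds at $\omega_*$, where $G_H<0=G_M$, so $\mathcal C$ is nonempty by Lemma 3. Since $\delta=0$, the DM never probes $--$.

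**Step 1: learning outside $\mathcal C$.** Work under $\mathbb P$, on the event that the DM does not learn. By Proposition 1, she probes finitely often, $\omega\in\mathcal R\cup\tau\mathcal R$, and the limiting posterior is supported on $\omega$ and its twin.

Both disagreement cells occur infinitely often, and she eventually declines both. By martingale convergence, the limiting posterior means of $q_{+-}$ and $q_{-+}$ are at most $r$. Hence $b^-\le\lim b_t\le b^+$, so (3) holds weakly. Equality in (3) is a nontrivial polynomial equation in $(f_H,f_M,v_H,v_M)$ and defines a null set.

Thus $\mathbb P(\omega\notin\mathcal C\text{ and she does not learn})=0$. As $\pi$ is equivalent to Lebesgue measure on $\Omega$, the second claim of the theorem follows.

**Step 2: reaching any record frequencies with few probes.** Call $\psi\in\phi(\mathcal R)$ *reachable* if there are histories consistent with the DM's policy, of lengths $t\to\infty$, with $N=O(\log t)$ and $\hat\phi\to\psi$. Call it *exactly reachable* if in addition $|\hat\phi-\psi|=O(1/t)$. Points of $\phi(\mathcal O)$ are reachable by Step 3 of the previous proof.

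We claim that every $\psi^\circ\in\phi(\mathcal R)$ has an open neighborhood $V$ such that, if one point of $V$ is reachable, then all points of $V$ are exactly reachable. The reachable set is then nonempty, open and closed in the connected set $\phi(\mathcal R)$. It follows that every point of $\phi(\mathcal R)$ is exactly reachable.

To prove the claim, choose $\xi\in(0,1)$ and a compact $K\subset\mathcal R$ such that every vector lying coordinatewise between $(1-\xi)\psi^\circ$ and $(1+2\xi)\psi^\circ$ has its normalization in $\phi(K)$. Let $V$ be the set of distributions strictly between $(1-\xi/4)\psi^\circ$ and $(1+\xi/4)\psi^\circ$.

Take a long history with $\hat\phi\in V$ and $N_0\le C\log t$ probes, and a target $\psi\in V$. The counts $\lfloor(1+\xi)t\psi_x\rfloor$ exceed the current counts and are at most $(1+2\xi)t\psi^\circ_x$. Append the missing records in five batches, one for each kind of record, and let every probe return $\mathsf{NA}$. Throughout, $\hat\phi=\phi(\hat\omega)$ for some $\hat\omega\in K$.

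On $K$, each term of $L^\circ$ is bounded, the quantities in (4) are bounded away from zero, and $q_{+-}$ is bounded away from $r$. After $i$ probes in the $+-$ batch, we therefore have
$$L^\circ(\hat\omega)\ge\nu_1i-C_1(1+N_0)$$
with $\nu_1>0$. By Lemma 2, the DM declines $+-$ whenever $L^\circ(\hat\omega)$ exceeds a constant. This batch thus adds at most $C_2(1+N_0)$ probes. The symmetric argument applies to the $-+$ batch, which we place last.

The total number of probes is at most $C_3(1+N_0)$, where $C_3$ depends only on $K$ and $\pi$. The use of Lemma 2 is justified by induction along the batches, with its constant fixed in advance at $C_3C+1$. The final frequencies are within $O(1/t)$ of $\psi$, which proves the claim.

**Step 3: the exceptional null set.** For $c\in\{+-,-+\}$, the ratio $\lambda_{c,\mathsf A}/\lambda_{c,\mathsf{NA}}$ is real analytic on the connected set $\mathcal R$. It is unbounded near $\omega_*$, so it is not constant and its level sets are null. Both ratios are therefore irrational at almost every point of $\mathcal R$. Fix such a point $\omega\in\mathcal R\cap\mathcal C$. Since $\tau$ preserves null sets, it suffices to show that the DM is trapped with positive probability under both $\omega$ and $\tau\omega$.

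**Step 4: entering the trap.** Let $I$ be the closed middle third of the interval between the log-odds of $b^-$ and $b^+$. By Step 2, take a history of large length $t$ with $O(\log t)$ probes and $|\hat\phi-\phi(\omega)|=O(1/t)$. It has positive probability under both twins. Let $z=O(\log t)$ be its value of $L^\circ(\omega)$.

Let $E$ be the event that the subsequent records keep $|\hat\phi-\phi(\omega)|\le s^{-1/3}$ at every length $s\ge t$. By Hoeffding's inequality, $E$ fails with probability at most $\sum_{s\ge t}10e^{-\nu_2s^{1/3}}$ for some $\nu_2>0$. This is below $1/2$ for large $t$. On $E$, as long as the total number of probes is $O(\log t)$, Lemma 2 shows that for large $t$:

- she probes $+-$ only if $L^\circ(\omega)<\min I$;
- she probes $-+$ only if $L^\circ(\omega)>\max I$.

If $z\in I$, she never probes again.

Suppose $z<\min I$. By irrationality, the nonnegative multiples of $\lambda_{+-,\mathsf A}$ are dense modulo $\lambda_{+-,\mathsf{NA}}$. Hence there is $k_0$, independent of $z$ and $t$, such that
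$$z+k\lambda_{+-,\mathsf A}+n\lambda_{+-,\mathsf{NA}}\in I$$
for some integers $0\le k\le k_0$ and $n$. By (4), $n$ is positive and $O(\log t)$.

Require the next entries of the $+-$ tape to be $k$ outcomes $\mathsf A$ followed by $n$ outcomes $\mathsf{NA}$. This event has positive probability and is independent of $E$. While these entries are read, $L^\circ(\omega)$ never exceeds $\max I$, so she never probes $-+$. If she reads them all, then $L^\circ(\omega)\in I$ and she stops probing. She thus makes at most $k+n=O(\log t)$ further probes, and Lemma 2 applies throughout.

The case $z>\max I$ is symmetric, using the $-+$ tape. In every case, with positive probability under both twins, the DM probes finitely often and $L$ converges to the final, finite value of $L^\circ(\omega)$. Q.E.D.

## Appendix C: Partial Self-Knowledge

*Proof of Theorem 3.* **Part 1.** An exploration-free DM acts on a disagreement cell when the posterior mean of its gain is positive, and declines when it is negative. Hence
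$$\ell_t=\sum_{\sigma\in\{H,M\}}\mathbb E\Big[G_\sigma^+-\big(\mathbb E[G_\sigma\mid\mathcal F_{t-1}]\big)^+\Big].$$
By bounded martingale convergence, $\ell_t$ tends to the same expression with $\mathcal F_\infty$ in place of $\mathcal F_{t-1}$.

Suppose $Y$ equals $y_1>0$ with probability $b$ and $y_2<0$ otherwise. Then
$$\mathbb EY^+-(\mathbb EY)^+=\min(by_1,\bar b|y_2|)\le b\bar b(y_1-y_2)\le(y_1-y_2)/4 .$$
The left side is zero if the two values do not have opposite signs.

By Proposition 1, the limiting posterior is supported on at most two twins. By (2), their values of $G_\sigma$ differ by $p$ times the difference in $\alpha^\sigma$. If both twins have positive weight, the smaller value of $\alpha^H$ is at least $1-\Delta$ times the larger. The same holds for $\alpha^M$, because twins share the product $\alpha^H\alpha^M$. Each sensitivity thus differs by at most $\Delta$, and each $\sigma$ contributes at most $p\Delta/4$.

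**Part 2.** Let $k=1/\bar r$ and $d=\Delta/(1+(k+1)\Delta)$. For $y\ge0$, set
$$\bar\alpha^M=kd,\qquad\bar\alpha^H=(k+1)d,\qquad\bar\beta^M=yd,\qquad\bar\beta^H=(y+p/\bar p)\,d .$$
Then $f_H=f_M$, $G_M-G_H=pd$ and $1-\Delta<\alpha^H/\alpha^M<1$. Uniformly for bounded $y$,
$$G_H+G_M=d\,[\,p(3-2r)-2r\bar p\,y\,]+O(d^2).$$
For small $\Delta$, this is positive at $y=0$ and negative at $y=2p/(r\bar p)$. By continuity, some $y$ in between gives $-d^2<G_H+G_M<0$.

At this pair, $G_H<0$ and $G_M>(pd-d^2)/2>0$. Both signals are nearly perfect, hence informative. The pair therefore lies in $\mathcal R$, and its twin exchanges $G_H$ with $G_M$ and $\alpha^H$ with $\alpha^M$. By continuity, there is a small ball $U\subset\mathcal R$ around it such that:

- $G_\sigma(\omega)+G_\sigma(\tau\omega)<0$ for both $\sigma$ and all $\omega\in U$;
- $G_M(\omega)$ and $G_H(\tau\omega)$ exceed $(pd-d^2)/2$ for all $\omega\in U$;
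- the values of $\alpha^H$ on $U\cup\tau U$ lie in an interval $[(1-\Delta)a,a]$ with $a\le1$.

Define the prior by drawing $\omega$ uniformly from $U$ and replacing it by its twin with probability $1/2$. Until the first probe, the posterior is $\tau$-invariant by (1) and Lemma 1. Hence $b_t=1/2$ and both posterior mean gains are negative, so the first probe never occurs. The expected loss on every task exceeds $(pd-d^2)/2=p\Delta/2-O(\Delta^2)$. Q.E.D.
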